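# Limits of Online Vocabulary Weighting Using Class-Derived Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a stream of must-link and cannot-link constraints on images from $c$ hidden classes, we determine how many prediction mistakes an online learner has to make. The visual vocabulary has $s$ groups of words. We assume that some weighted distance separates all within-class pairs from all between-class pairs, with inverse margin $\rho$ in the group-LASSO norm. The known guarantee is $O(\rho^2\log s)$ mistakes. For large $\rho$, for $\rho^{12}\le s\le e^{\rho^2}$, and with no limit on computation, we show that the optimal number is

$$\Theta\Big(\min\big\{\rho^2\log s,\ \ \rho\log s\,\log c+c\rho\sqrt{\log s}\big\}\Big)$$

for every $c\ge2$. Thus the quadratic dependence on $\rho$ becomes linear when there are few classes, and the gain disappears at about $\rho\sqrt{\log s}$ classes. In the same range, a learner that predicts from the difference of the two current histograms makes $\Omega(\rho^2\log s)$ mistakes even with two classes.

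## 1. Introduction

Image collections grow continuously, and supervision for them often arrives one comparison at a time. Mallapragada, Jin and Jain [13] used such comparisons to weight and prune a visual vocabulary. Their online algorithm maintains a weighted squared distance between bag-of-words histograms, and predicts that a pair is related when this distance is below a threshold. Its guarantee is a mistake bound that is quadratic in the inverse margin $\rho$ and logarithmic in the number $s$ of word groups.

This guarantee treats the constraints as unrelated examples. In the experiments of [13], however, the constraints are drawn from two object classes. A distance that separates the classes must also be correct on the pairs that are never shown. We ask how far this can reduce the number of mistakes.

We give an algorithm whose bound is

$$O\big(\rho\log s\,\log c+c\rho\sqrt{\log s}\big)$$

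whenever this is smaller than $\rho^2\log s$ (Theorem 1). It is not computationally efficient. Two different constructions show that both terms are necessary, for large $\rho$ and $\rho^{12}\le s\le e^{\rho^2}$ (Theorem 2).

A third construction shows that, in this range, no change of regularizer or update rule can achieve the improvement (Theorem 3). Although the target is a weighted distance, every learner that predicts with a weighted distance needs $\Omega(\rho^2\log s)$ mistakes. With two classes, this exceeds the optimum by a factor of order $\rho$.

## 2. Related work

Online distance metric learning algorithms [8, 13, 16] treat a constraint as a linear classification example. Quadratic margin bounds for group norms follow from the general analysis in [9]. Sabato et al. [15] obtain a rate linear in the $L_1$ norm for nonnegative classifiers with a small threshold. We place no restriction on the threshold, and it is of order $\rho$ in our constructions.

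Our assumption is a margin form of the strict separation properties studied in clustering [3]. Balcan, Blum and Srebro [2] turn good similarity functions into linear classifiers, and Bao et al. [4] relate pair error to class error for two classes. These results concern batch learning.

The closest earlier result is due to Gentile, Herbster and Pasteris [6]. They convert a $c$-class learner with mistake bound $M$ into a pair learner with bound $O(M\log c)$, and show that the logarithm is necessary in general. In our problem the logarithm multiplies only one of the two terms, so their conversion is not tight. We refine it using candidate lists of all dyadic sizes. We know of no earlier determination of the rate in Theorems 1 and 2.

Several tools are borrowed. Mistake trees are due to Littlestone [11], with multiclass and list versions in [5, 14]. Voting over branching copies of a learner follows [1, 6, 12]. Lemma 2 is a sequential, vector-valued relative of the Hanson–Wright inequality [7]. Random coordinates are a standard source of $\rho^2\log s$ lower bounds [10]. Class names that reveal a hypothesis, as in Lemma 5, appear in [5].

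## 3. Problem formulation

Let the $m$ visual words be divided into $s\ge2$ nonempty groups, and put $\Lambda=\ln s$. For $z\in\mathbb R^m$, let $z^g$ be the subvector of group $g$, and let

$$\|z\|_{1,2}=\sum_g\|z^g\|_2,\qquad \|z\|_{\infty,2}=\max_g\|z^g\|_2 .$$

These norms are dual. Products and squares of vectors are taken coordinatewise. Weights $u\in\mathbb R^m_+$ define the squared distance $d_u(x,x')=\langle u,(x-x')^2\rangle$.

Fix $\rho\ge2$ and an integer $c\ge2$. A finite set $V$ of labeled images $(x,j)\in\mathbb R^m\times\{1,\dots,c\}$ is *separated* if there are weights $u\ge0$ with $\|u\|_{1,2}\le\rho$ and a threshold $b$ such that any two members $(x,j),(x',j')$, possibly equal, satisfy

$$\|(x-x')^2\|_{\infty,2}\le1,\qquad
\begin{cases}d_u(x,x')\le b-1&\text{if }j=j',\\ d_u(x,x')\ge b+1&\text{if }j\ne j'.\end{cases}\tag{1}$$

Every subset of a separated set is separated. The second condition says that the hinge loss of [13] vanishes on all pairs. The first only fixes the scale: if the two norms are instead bounded by $R$ and $X$, rescaling gives $\rho=RX$.

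Theorem 1 of [13], with smoothing parameter $\mu=R^2$, has the form $O(R^2X_\infty^2\log s)$ at zero loss. It leaves the norm in $X_\infty$ unspecified. We measure the loss gradient $(x-x')^2$ in the dual norm, and prove the corresponding baseline in Lemma 1.

In round $t$, the learner receives $(x_t,x_t')$, predicts a sign, and observes the answer $y_t\in\{\pm1\}$. The sequence is *consistent* if its images can be labeled to form a separated set in which $y_t=+1$ exactly when $x_t$ and $x_t'$ have the same label. The learner knows $\rho$, $c$ and the groups, but sees no labels. The goal is to minimize the worst-case number of mistakes on consistent sequences.

A learner is *difference-based* if its prediction depends on the current pair only through $x_t-x_t'$. It may use randomness and all earlier data in any way. The algorithms of [8, 13, 16] are difference-based.

For conciseness, we add a group $g=0$ with one constant coordinate and write

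$$\psi(x,x')=\big(1,\,-(x-x')^2\big),\qquad \tilde u=(b,u).$$

Since $0\le d_u\le\rho$, we may take $1\le b\le\rho+1$. Any two images of a separated set, with answer $y$, then satisfy

$$y\,\langle\tilde u,\psi(x,x')\rangle\ge1,\qquad \|\tilde u\|_{1,2}\le3\rho .\tag{2}$$

All implied constants below are absolute.

## 4. Online algorithm using class structure

Section 4.1 describes the algorithm, and Section 4.2 bounds its mistakes.

### 4.1. Algorithm

A *type* is an unordered pair of distinct classes. Let $E$ be a set of types and $V$ a separated set. An *$E$-tree over $V$* is a complete binary tree with the following properties:

- Each internal node carries an image and a type $\{j,j'\}\in E$. Its two outgoing edges give the image the labels $j$ and $j'$.
- The labeled images on each root-to-leaf path, together with $V$, form a separated set.

For $k\ge0$, let $E_k$ consist of the types with $j\equiv j'\pmod{2^k}$. Then $|E_k|\le c^2/2^k$, and $E_k$ is empty once $2^k\ge c$. Let $D_k(V)$ be the largest depth of an $E_k$-tree over $V$, and define

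$$D(V)=\sum_{k\ge0}D_k(V).$$

Lemma 2 shows that this is finite. Adding a labeled image to $V$ cannot increase any $D_k$.

A label $j$ is *admissible* for $x$ if $V\cup\{(x,j)\}$ is separated. By Lemma 3, at most one admissible label leaves $D$ unchanged. This is the *default label* of $x$ under $V$. If there is no such label, the default is 1.

The algorithm keeps a multiset of separated sets, initially $\{\emptyset\}$. A member $V$ has weight $18^{D(V)}$.

**Step 1.** Given $(x_t,x_t')$, each member votes $+1$ if its two default labels agree, and $-1$ otherwise.

**Step 2.** Predict by weighted majority and observe $y_t$.

**Step 3.** If the prediction was wrong, remove each member $V$ that voted wrongly. Replace it by all the sets $V\cup\{(x,j)\}$ in which $x\in\{x_t,x_t'\}$ and $j$ is an admissible label of $x$ other than its default.

### 4.2. Theoretical analysis

We use the smooth norm $\phi(z)=\sqrt{1+\eta^2\|z\|_2^2}$. Its gradient has norm at most $\eta$ and its Hessian is at most $\eta^2I$, so

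$$\phi(z+h)\le\phi(z)+\langle\nabla\phi(z),h\rangle+\tfrac12\eta^2\|h\|_2^2 .\tag{3}$$

Note also that $\sum_{g=0}^se^{\phi(0)}=(s+1)e\le e^{4\Lambda}$. We begin with the known quadratic bound, proved here for completeness.

**Lemma 1.** *A deterministic difference-based learner makes at most $216\rho^2\Lambda$ mistakes on every consistent sequence.*

*Proof.* Let $\eta=1/(9\rho)$, and let $Z$ be the sum of $y_t\psi(x_t,x_t')$ over past mistakes. For the current pair put $a_g=\langle\nabla\phi(Z^g),\psi^g\rangle$, and predict the sign of $\sum_ge^{\phi(Z^g)}a_g$.

Since $|a_g|\le\eta$, we have $e^{ya_g}\le1+ya_g+\eta^2$. By Eq (3), a mistake multiplies $\sum_ge^{\phi(Z^g)}$ by at most $e^{3\eta^2/2}$. After $M$ mistakes, Eq (2) gives $\|Z\|_{\infty,2}\ge M/(3\rho)$. Hence $\eta M/(3\rho)\le4\Lambda+\frac32\eta^2M$, which is the claim. □

The next lemma uses the pairs that are never shown. Assigning $r$ images to two classes takes only $r$ binary choices, but imposes $\binom r2$ constraints on the weights.

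**Lemma 2.** *Every $E$-tree has depth $O\big(\rho\Lambda+\rho\sqrt{|E|\Lambda}+|E|\big)$.*

*Proof.* Let the depth be $n\ge1$. We show that every integer $r$ with $2\le r\le\rho$ satisfies

$$n\le2|E|r+O(\rho^2\Lambda/r).\tag{4}$$

The lemma follows by taking $r=\max\{2,\lfloor\rho\min\{1,\sqrt{\Lambda/|E|}\}\rfloor\}$. To prove Eq (4), we may assume $n\ge2|E|r$. Translate all images so that the root image is 0. By Eq (1), every image in the tree then has $\|x^g\|_4\le1$ for all $g$.

*A sum that is large on every path.* Along a path, put $\sigma_t=+1$ if the $t$-th image $x_t$ receives the smaller label of its type, and $\sigma_t=-1$ otherwise. Split the nodes of each type, in order of arrival, into batches of size $r$. Define

$$Z=\sum_{\text{batches }B}\ \sum_{\substack{t,t'\in B\\ t'<t}}\sigma_t\sigma_{t'}\,\psi(x_t,x_{t'}).$$

Within a batch, $\sigma_t\sigma_{t'}$ is the answer for the pair $(x_t,x_{t'})$. At most $|E|r\le n/2$ nodes lie in incomplete batches. At a leaf, the sum therefore has at least $\frac n2\cdot\frac{r-1}2\ge nr/8$ terms. By Eq (2),

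$$\|Z\|_{\infty,2}\ge\frac{nr}{24\rho}\quad\text{at every leaf.}\tag{5}$$

*A path on which it is small.* For each group and each batch, complete or not, maintain

$$S_B^g=\sum_{t\in B}\sigma_t\big(1,\ x_t^g,\ (x_t^g)^2\big),\qquad \|(S_0,S_1,S_2)\|^2=S_0^2+\|S_1\|_4^2+\|S_2\|_2^2 .$$

For $g=0$ the last two components are absent. Set $\eta=1/(4320\rho)$ and

$$F^g=\phi(Z^g)+10\eta^2\sum_B(r-|B|)\,\|S_B^g\|^2 .$$

Suppose the next image $x$ joins a batch $B$, possibly empty so far, with sign $\sigma$. The batch is determined before $\sigma$ is chosen. Fix $g$, and let $S=S_B^g$ before the step.

The vector $Z^g$ changes by $\sigma Y$, where $Y=-S_0(x^g)^2+2x^gS_1-S_2$ for $g\ge1$ and $Y=S_0$ for $g=0$. Hölder's inequality gives

$$\|Y\|_2\le|S_0|+2\|S_1\|_4+\|S_2\|_2\le\sqrt6\,\|S\|.\tag{6}$$

The vector $S$ changes by $\sigma v$, where $\|v\|^2\le3$. The function $\|p\|_4^2$ is continuously differentiable. At $p\ne0$, its second derivative in direction $h$ is at most $6\sum_ip_i^2h_i^2/\|p\|_4^2\le6\|h\|_4^2$. Consequently

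$$\|S+\sigma v\|^2\le\|S\|^2+2\sigma a+9,\qquad|a|\le\sqrt3\,\|S\|,\tag{7}$$

where $a$ does not depend on $\sigma$.

The factor $r-|B|$ falls by one. Combining Eqs (3), (6) and (7), the change in $F^g$ is at most

$$\sigma A+3\eta^2\|S\|^2-10\eta^2\|S\|^2+90\eta^2r,$$

where $A$ does not depend on $\sigma$ and

$$|A|\le(\sqrt6\,\eta+20\sqrt3\,\eta^2r)\|S\|\le3\eta\|S\|.$$

Now $\cosh A\le e^{A^2/2}$ and $A^2/2\le7\eta^2\|S\|^2$. So the average of the new $e^{F^g}$ over the two signs is at most $e^{90\eta^2r}$ times the old value. This holds for every $g$, and hence one of the two signs multiplies $\sum_ge^{F^g}$ by at most $e^{90\eta^2r}$.

Follow such signs to a leaf. Since $F^g\ge\eta\|Z^g\|_2$, Eq (5) yields

$$\frac{\eta nr}{24\rho}\le4\Lambda+90\eta^2rn=4\Lambda+\frac{\eta nr}{48\rho}.$$

Thus $n=O(\rho^2\Lambda/r)$, which proves Eq (4). □

The following lemma controls the weight created in Step 3.

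**Lemma 3.** *For a separated set $V$ and an image $x$, at most one admissible label leaves $D$ unchanged. The admissible labels other than the default satisfy*

$$\sum_j18^{D(V\cup\{(x,j)\})}\le\tfrac14\,18^{D(V)}.$$

*Proof.* Suppose that two admissible labels, congruent modulo $2^i$, both leave $D_i$ unchanged. Joining their trees below a root carrying $x$ gives an $E_i$-tree over $V$ of depth $D_i(V)+1$, which is impossible. So at most $2^i$ labels leave $D_i$ unchanged. The case $i=0$ gives the first claim.

A label that lowers $D$ by exactly $k$ leaves one of $D_0,\dots,D_k$ unchanged. There are fewer than $2^{k+1}$ such labels. The second claim follows from $\sum_{k\ge1}2^{k+1}18^{-k}=1/4$. □

**Theorem 1.** *For all $\rho,s,c\ge2$ and all group sizes, there is a deterministic learner whose number of mistakes on every consistent sequence is*

$$O\Big(\min\big\{\rho^2\Lambda,\ \rho\Lambda\log c+c\rho\sqrt\Lambda\big\}\Big).\tag{8}$$

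*Proof.* Run the algorithm of Section 4.1, and let $V^*$ be a separated set that witnesses consistency. Some member is always a subset of $V^*$. Indeed, if such a member votes wrongly, one of its default labels differs from the label in $V^*$, so one of its replacements is again a subset of $V^*$. The total weight is therefore always at least 1.

On a mistake, at least half the weight votes wrongly. By Lemma 3, Step 3 at least halves that part. After $M$ mistakes we have $1\le(3/4)^M18^{D(\emptyset)}$, so $M\le11D(\emptyset)$. Lemma 2 gives

$$D(\emptyset)=\sum_{k:\,2^k<c}O\big(\rho\Lambda+2^{-k/2}c\rho\sqrt\Lambda+2^{-k}c^2\big)=O\big(\rho\Lambda\log c+c\rho\sqrt\Lambda+c^2\big).$$

If the second expression in Eq (8) is the smaller one, then $c\le\rho\sqrt\Lambda$ and the term $c^2$ is absorbed. Otherwise use Lemma 1. □

## 5. Lower bound constructions and results

Throughout this section, $\rho$ exceeds a sufficiently large absolute constant $\rho_0$, and $s\ge\rho^{12}$. We put $\gamma=784/\rho$, so that $\gamma\le1/10$.

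### 5.1. Vocabulary construction

We describe one random visual word, and obtain the vocabulary by sampling. A *design* has $n\le\rho^2\Lambda$ image indices and a random secret $\sigma$ that assigns them to at most $c$ classes. It also has a finite probability space with a base law $P$, a law $Q_\sigma$ for each secret, and values $f_a(\omega)\in[-7,7]$ for each index $a$. The values may depend on $\sigma$, but $P$ may not. We require two properties.

1. There is a fixed $\tau\ge1$ such that, for $a\ne a'$, the quantity $\mathbb E_{Q_\sigma}(f_a-f_{a'})^2$ is at most $\tau-\gamma$ within a class and at least $\tau+\gamma$ between classes.
2. The density $W_\sigma=dQ_\sigma/dP$ satisfies $\mathbb E_\sigma\mathbb E_PW_\sigma^2\le s^{1/4}$.

Let $p=\lfloor s/2\rfloor$, and draw $\omega_1,\dots,\omega_p$ from $P$, independently of each other and of $\sigma$. Each draw defines two words, on which image $a$ has the values $\frac12\pm f_a(\omega_i)/14$. Place these $2p$ words in distinct groups and set all other words to zero. Every image is nonnegative with total mass $p$, so the images are histograms up to a common scale.

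**Lemma 4.** *With probability at least $3/4$, the labeled images obtained from a design form a separated set.*

*Proof.* The first condition of Eq (1) always holds. Give the first word of draw $i$ the weight $\rho W_\sigma(\omega_i)/(2p)$, and give all other words weight zero. Put $b=2\tau/\gamma$.

Given $\sigma$, the norm $\|u\|_{1,2}$ has mean $\rho/2$. The distance between images $a$ and $a'$ has mean $\frac2\gamma\mathbb E_{Q_\sigma}(f_a-f_{a'})^2$, which lies on the correct side of $b$ by at least 2. It suffices that each of these at most $n^2$ quantities is within 1 of its mean.

Each has conditional variance at most $\rho^2\,\mathbb E_PW_\sigma^2/(4p)$. Apply Chebyshev's inequality and average over $\sigma$. The failure probability is at most

$$n^2\rho^2s^{-3/4}\le\rho^6\Lambda^2s^{-3/4}\le\Lambda^2s^{-1/4}\le1/4 .\qquad\square$$

We say that a design *hides $T$ answers* if it comes with $T$ pairs such that each answer is a fair sign independent of the information available for predicting it. The learner then makes $T/2$ mistakes on average. By Lemma 4, inconsistent outcomes contribute at most $T/4$. So **some consistent sequence forces at least $T/4$ expected mistakes.**

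Two of the designs use the following *batch noise*. Consider $r$ images with secret signs $\sigma_a$. Under $P$, the variables $\epsilon_a$ are independent fair signs. Under $Q_\sigma$, draw an auxiliary fair sign $\chi$, draw independent signs $\epsilon_a$ with means $\sqrt\gamma\,\chi\sigma_a$, and discard $\chi$. For $a\ne a'$,

$$\mathbb E_{Q_\sigma}\epsilon_a=0,\qquad\mathbb E_{Q_\sigma}\epsilon_a\epsilon_{a'}=\gamma\sigma_a\sigma_{a'}.$$

The density of one batch has second moment

$$\tfrac12\big[(1+\gamma)^r+(1-\gamma)^r\big]\le\cosh(\gamma r)\le e^{\gamma^2r^2/2}.\tag{9}$$

Under both laws, the noise of each batch is independent of all other components of $\omega$.

### 5.2. Three designs

The first design produces the factor $\log c$. It shares one biased sign among a batch of images, and this sign serves all the answers in the batch.

**Lemma 5.** *There is a design that hides $\Omega(\rho\Lambda\log\min\{c,\rho\})$ answers.*

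*Proof.* Let $\ell=\lfloor\log_2\min\{c,1/\gamma\}\rfloor$ and $N=\lfloor\Lambda/(8\gamma)\rfloor$. Take $N$ batches of $\ell$ images, indexed by $(B,i)$. Then $n=N\ell\le\rho^2\Lambda$.

Each batch has an independent uniform secret $\sigma_B\in\{\pm1\}^\ell$. The class of $(B,i)$ is

$$\big(\{\sigma_B,-\sigma_B\},\ \sigma_{B,i}\big).$$

There are $2^\ell\le c$ possible classes. Define

$$f_{B,i}=\xi_Bv_i+\epsilon_{B,i},$$

where $\epsilon$ is batch noise and $v$ is uniform in $\{\pm1\}^\ell$ under both laws. Given $v$, the $\xi_B$ are independent signs. They are fair under $P$. Under $Q_\sigma$, the mean of $\xi_B$ is $\theta$ if $v=\sigma_B$, is $-\theta$ if $v=-\sigma_B$, and is 0 otherwise. Here $\theta=\sqrt{2^{\ell-1}\gamma}\le1$.

Under $Q_\sigma$ we have $\mathbb Ef_{B,i}^2=2$. Within a batch, $\mathbb Ev_iv_{i'}=0$ for $i\ne i'$, so $\mathbb Ef_{B,i}f_{B,i'}=\gamma\sigma_{B,i}\sigma_{B,i'}$. For different batches, the identity $\mathbb E[\xi_Bv_i\mid v]=\theta\sigma_{B,i}\mathbf 1[v=\pm\sigma_B]$ gives

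$$\mathbb Ef_{B,i}f_{B',i'}=\gamma\,\sigma_{B,i}\sigma_{B',i'}\,\mathbf 1[\sigma_B=\pm\sigma_{B'}].$$

The expected product is thus $\gamma$ within a class and at most 0 between classes. Property 1 holds with $\tau=4-\gamma$.

The density of $(v,\xi)$ has second moment $\mathbb E_v\prod_B(1+\theta^2\mathbf 1[v=\pm\sigma_B])$. Its average over $\sigma$ is $(1+\gamma)^N$. By Eq (9), the batch noise contributes a factor of at most $e^{N\gamma^2\ell^2/2}\le e^{N\gamma}$, since $\gamma\ell^2\le2^{-\ell}\ell^2\le2$. The product is at most $e^{2N\gamma}\le s^{1/4}$, which is Property 2.

The images do not depend on $\sigma$. If $\ell\ge2$, pair $(B,1)$ with $(B,i)$ for every $B$ and every $i\ge2$. If $\ell=1$, pair $(1,1)$ with every other image. In either case the answers are at least $N\ell/2$ independent fair signs. □

The second design gives the term linear in $c$. Every image is placed between two classes, so that a very small bias decides which one it joins.

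**Lemma 6.** *If $c\ge\sqrt\Lambda$, there is a design that hides $\Omega(\min\{c\rho\sqrt\Lambda,\ \rho^2\Lambda\})$ answers.*

*Proof.* Put

$$U=\frac1\gamma\sqrt{\frac\Lambda{20}},\qquad q=\Big\lfloor\frac{\min\{c,U\}}2\Big\rfloor,\qquad r=\Big\lfloor\frac Uq\Big\rfloor .$$

Since $q\ge\min\{c,U\}/4$, we have $2\le r\le\max\{4U/c,4\}\le1/\gamma$.

Take $q$ left classes and $q$ right classes. For each left class $j$ and right class $j'$, create a batch of $r$ images. Then $n=q^2r\le U^2\le\rho^2\Lambda$. Each image $a$ of this batch has an independent fair secret sign. It belongs to $j$ if $\sigma_a=+1$, and to $j'$ otherwise.

Let $\alpha=1/\sqrt r$ and $\delta=\gamma\sqrt r$. Then $\alpha\delta=\gamma$, $\delta\le\alpha$ and $2\delta\le1$. Define

$$f_a=\alpha(h_j+h_{j'})+\xi_a+(\zeta_a-\bar\zeta)+\epsilon_a .$$

The $h_j$, one per class, and the $\zeta_a$, one per image, are independent fair signs under both laws. The average of $\zeta$ over the batch is $\bar\zeta$, and $\epsilon$ is batch noise. Given $h$ and $\zeta$, the $\xi_a$ are independent signs. They are fair under $P$ and have means $\delta\sigma_a(h_j-h_{j'})$ under $Q_\sigma$. Note that $|f_a|\le7$.

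We compute moments under $Q_\sigma$. Since $(h_j+h_{j'})(h_j-h_{j'})=0$, every image has $\mathbb Ef_a^2=3+1/r$. Given $h$, the first two terms of $f_a$ have mean

$$(\alpha+\delta)h_{\rm own}+(\alpha-\delta)h_{\rm other},$$

where "own" is the class of $a$ and "other" is the remaining class of its batch. For distinct images of one batch, the last two terms add $-\alpha^2+\gamma\sigma_a\sigma_{a'}$ to the expected product. Two different batches share at most one class. This gives the following values of $\mathbb Ef_af_{a'}$.

| | Same class | Different classes |
|---|---|---|
| Same batch | $\alpha^2+2\delta^2+\gamma$ | $\alpha^2-2\delta^2-\gamma$ |
| Different batches | $(\alpha+\delta)^2$ | $\alpha^2-\delta^2$, $(\alpha-\delta)^2$ or $0$ |

The values are at least $\alpha^2+\gamma$ within a class and at most $\alpha^2$ between classes. Property 1 holds with $\tau=6-\gamma$. Property 2 follows from Eq (9):

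$$\mathbb E_PW_\sigma^2\le(1+4\delta^2)^{q^2r}\,e^{q^2\gamma^2r^2/2}\le e^{5\gamma^2q^2r^2}\le e^{5\gamma^2U^2}=s^{1/4}.$$

The images do not depend on $\sigma$. Pair the first image of each batch with the others in that batch. The answers are independent fair signs, and their number is

$$q^2(r-1)\ge qU/4\ge U\min\{c,U\}/16 .\qquad\square$$

In the third design, the position of a pair depends on its answer, but the difference of its two images does not.

**Lemma 7.** *There is a two-class design that hides $\Omega(\rho^2\Lambda)$ answers from every difference-based learner.*

*Proof.* Take $T=\lfloor\Lambda/(4\gamma^2)\rfloor$ disjoint pairs, so that $n=2T\le\rho^2\Lambda$. The secret consists of their answers $y_1,\dots,y_T$, which are independent fair signs.

For each $t$, let $\zeta_t$ be a fair sign and let $\xi_t\in\{0,\pm1\}$ be symmetric. All these variables are independent under both laws. The probability that $\xi_t\ne0$ is $1/2$ under $P$ and $(1-y_t\gamma)/2$ under $Q_\sigma$. Hence $\mathbb E_PW_\sigma^2=(1+\gamma^2)^T\le s^{1/4}$.

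The two images of pair $t$ have the values

$$\begin{aligned}
&2+3\xi_t&&\text{and}\quad6-\xi_t&&\text{if }y_t=+1,\\
&-2+2\xi_t+2\zeta_t&&\text{and}\quad2-2\xi_t+2\zeta_t&&\text{if }y_t=-1.
\end{aligned}$$

The class of an image is the sign of its mean, which agrees with the answers. In both cases the difference is $4\xi_t-4$. Its second moment under $Q_\sigma$ is $24-8y_t\gamma$.

Values from different pairs are independent. Under $P$, the four possible (mean, variance) combinations are $(2,4.5)$, $(6,0.5)$, $(-2,6)$ and $(2,6)$. Their expected squared differences are at most $22.5$ within a class and at least $26.5$ between classes. Passing to $Q_\sigma$ changes each by at most $9\gamma$. As $\gamma\le1/10$, Property 1 holds with $\tau=24$.

The words are sampled from $P$ independently of the secret. So $y_t$ is independent of the earlier rounds together with $x_t-x_t'$. □

### 5.3. Results and discussion

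**Theorem 2.** *Let $\rho\ge\rho_0$, $s\ge\rho^{12}$ and $c\ge2$, with any group sizes. For every randomized learner, some consistent sequence forces*

$$\Omega\Big(\min\big\{\rho^2\Lambda,\ \rho\Lambda\log\min\{c,\rho\}+c\rho\sqrt\Lambda\big\}\Big)$$

*expected mistakes. In particular, Eq (8) is optimal up to a constant factor if, in addition, $c\le\rho^2$ or $s\le e^{\rho^2}$.*

*Proof.* If $c\ge\sqrt\Lambda$, use the better of Lemmas 5 and 6. Otherwise $c\rho\sqrt\Lambda\le\rho\Lambda$, and Lemma 5 suffices.

If $c\le\rho^2$, then $\log c\le2\log\min\{c,\rho\}$, so the bounds match. If $c>\rho^2$ and $\Lambda\le\rho^2$, then $c\rho\sqrt\Lambda\ge\rho^2\Lambda$, and both bounds have order $\rho^2\Lambda$. □

This lower bound holds even if the threshold and all the pairs are announced in advance, since neither depends on the secret.

**Theorem 3.** *Let $\rho\ge\rho_0$ and $s\ge\rho^{12}$. For every $c\ge2$, the optimal expected mistake bound of randomized difference-based learners is $\Theta(\rho^2\Lambda)$.*

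*Proof.* Combine Lemmas 1 and 7. □

The same arguments identify the cost of receiving constraints instead of labels.

**Corollary 1.** *Let $\rho\ge\rho_0$, $s\ge\rho^{12}$ and $2\le c\le\rho\sqrt\Lambda$. Suppose the images of a separated set arrive one at a time, and the learner predicts and then observes each label. The optimal mistake bound is $\Theta(\rho\Lambda+c\rho\sqrt\Lambda)$.*

*Proof.* Let $V$ be the labeled images seen so far. Predict the label that leaves $D_0(V)$ unchanged, if there is one. By the proof of Lemma 3, each mistake lowers $D_0$. Lemma 2 then gives the upper bound.

For the lower bound, present the images of Lemma 5 with two classes, or those of Lemma 6. In both designs, each label is an independent fair choice between two classes. The averaging argument after Lemma 4 forces $n/4$ expected mistakes. □

| Feedback | Learner | Optimal order of mistakes |
|---|---|---|
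| Constraints | Difference-based | $\rho^2\log s$ |
| Constraints | Unrestricted | $\rho\log s\,\log c+c\rho\sqrt{\log s}$ |
| Labels | Unrestricted | $\rho\log s+c\rho\sqrt{\log s}$ |

Table 1. Optimal bounds for $\rho\ge\rho_0$, $\rho^{12}\le s\le e^{\rho^2}$ and $2\le c\le\rho\sqrt{\log s}$. For larger $c$, the first two rows both have order $\rho^2\log s$.

## 6. Summary and conclusions

We have determined how far the zero-loss mistake bound of [13] can be improved when a weighted distance separates $c$ classes, for large $\rho$ and $\rho^{12}\le s\le e^{\rho^2}$. For a fixed number of classes, the quadratic dependence on $\rho$ can be made linear, and no smaller. The advantage vanishes at about $\rho\sqrt{\log s}$ classes. Learners that predict from histogram differences gain nothing from the class structure in the worst case.

These results concern prediction mistakes. The optimal learner is not efficient and does not output a pruned vocabulary. We leave open the optimal rate for polynomial-time learners, and the exact rate outside the range of Theorem 2.

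## References

[1] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

[2] M.-F. Balcan, A. Blum, and N. Srebro. A theory of learning with similarity functions. *Machine Learning*, 72, 2008.

[3] M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008.

[4] H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. In *AISTATS*, 2022.

[5] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 16, 2015.

[6] C. Gentile, M. Herbster, and S. Pasteris. Online similarity prediction of networked data from known and unknown graphs. In *COLT*, 2013.

[7] D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.*, 42, 1971.

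[8] P. Jain, B. Kulis, I. Dhillon, and K. Grauman. Online metric learning and fast similarity search. In *NIPS*, 2008.

[9] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

[10] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 44, 2015.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[12] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[13] P. K. Mallapragada, R. Jin, and A. K. Jain. Online visual vocabulary pruning using pairwise constraints. In *CVPR*, 2010.

[14] S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. In *COLT*, 2023.

[15] S. Sabato, S. Shalev-Shwartz, N. Srebro, D. Hsu, and T. Zhang. Learning sparse low-threshold linear classifiers. *JMLR*, 16, 2015.

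[16] S. Shalev-Shwartz, Y. Singer, and A. Ng. Online and batch learning of pseudo-metrics. In *ICML*, 2004.
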